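\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\id}{\mathrm{id}}
\title{Convergence of Successive Approximations for Nonconvex Parabolic Control Problems with a Randomly Perturbed Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract} We study the augmented Method of Successive Approximations (MSA) for semilinear parabolic problems with smooth data and with scalar distributed and boundary controls in arbitrary compact sets. No convexity and no second-order condition is assumed. Instead, a Gaussian term is added to the control cost. It is rough in time, has any prescribed finite smoothness in the control, and can be arbitrarily small in $L^r$, $r<\infty$. The following statements hold almost surely, for all sufficiently large penalty factors. With the usual quadratic penalty, the whole sequence of controls converges strongly from every initial control. However, if the distributed control has at least two admissible values and starts from a constant, the limit violates Pontryagin's principle. We therefore replace the penalty by the excess of the previous augmented Hamiltonian over its minimum. If the data are analytic in the state, the controls then converge, along a path of finite $L^1$ length, to an exact Pontryagin extremal. After a further generic perturbation, analyticity is not needed, the convergence is geometric, and an open dense set of initializations leads to strict local minimizers.

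\section{Introduction}
This paper concerns the problem
\begin{equation}
\begin{aligned}
\min_{u,v}\ J:={}&\int_{\Omega_T}\big[F(x,t,y,u)+g_*(x,t,u)\big]\,dx\,dt\\
&+\int_{\Sigma_T}\big[G(s,t,y,v)+g_*(s,t,v)\big]\,ds\,dt+\int_\Omega L(x,y(x,T))\,dx,
\end{aligned}
\tag{P}\label{P}
\end{equation}
where $u$ and $v$ take values in compact sets $U_{ad},V_{ad}\subset\R$ and
\begin{align*}
\partial_ty+Ay+f(x,t,y,u)&=0\quad\text{in }\Omega_T,\\
\partial_{n_A}y+f(s,t,y,v)&=0\quad\text{on }\Sigma_T,\qquad y(\cdot,0)=y_0 .
\end{align*}
Here $A$ is elliptic, and $g_*$ is a control cost that does not depend on the state.

The MSA \cite{CL} solves the state and adjoint equations, minimizes the Hamiltonian pointwise, and repeats. Because this may diverge, Sakawa and Shindo \cite{SS} added the penalty $\rho(u-u_k)^2$ to the Hamiltonian; see \cite{Bon,LCTE,BB,KCG} for analyses and variants. You and Zhang \cite{YZ} formulate this augmented MSA for problems of the form \eqref{P}. Their Theorem 3.5 states that the controls converge in $L^2$, without any convexity. Their argument gives $\sum_k\|u_{k+1}-u_k\|^2<\infty$ and then uses the Cauchy criterion, which does not follow from this bound. Two questions remain. Does the sequence converge? Does its limit satisfy Pontryagin's principle?

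The answers known to us require more structure. For the closely related proximal gradient method, convergence of the whole sequence is obtained from convexity or growth conditions \cite{AB}, and special nonconvex control costs are treated in \cite{Wa,NW}. The stationarity condition obtained in \cite{NW} is weaker than Pontryagin's principle. The \L ojasiewicz--Simon inequality gives convergence of a gradient flow for analytic, unconstrained problems with quadratic control cost \cite{Sc}, but that argument does not apply to a nonsmooth minimized Hamiltonian. Moreover, \eqref{P} may have no Pontryagin extremal at all (Proposition \ref{prop:none}).

We answer both questions for almost every control cost, in the spirit of prevalence \cite{HSY}. We take $g_*=g+W+\eta$. Here $g$ is any integrable cost that is continuous in the control, $W(t,u)$ is the explicit Gaussian series \eqref{eq:W} with arbitrarily small amplitude, and $\eta$ is an optional regular term, which may be zero. The following results hold outside a null set of samples that does not depend on $f,F,G,L,y_0,\eta$, the penalty factor or the initialization. In each of them the data satisfy Assumption \ref{ass} and $\rho$ exceeds a threshold.
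\begin{enumerate}
\item The algorithm of \cite{YZ} converges almost everywhere and in $L^2$ from every initial control (Theorem \ref{thm:A}). The proof uses neither isolated fixed points nor a gradient inequality. It shows that a persistent oscillation of the Hamiltonians would force the control to jump infinitely often on a set of positive measure, which square summability forbids.
\item If $U_{ad}$ has at least two points and the distributed control starts from a constant, the limit is not an extremal (Proposition \ref{prop:stall}).
\item A different penalty, needing the same two linear or semilinear solves per step, makes every limit point an extremal. For analytic data the whole sequence converges with finite length. For generic $\eta$ it converges geometrically, and generic initializations give strict local minimizers (Theorems \ref{thm:B} and \ref{thm:C}).
\end{enumerate}

Several ideas come from elsewhere. Smoothing by averaging along a rough path is due to Davie \cite{Da} and to Catellier and Gubinelli \cite{CG}. Analytic occupation densities, and the resulting density of the range of a path, appear in \cite{Be} and \cite[Lemma 12]{GG}. Lemma \ref{lem:noise} is a function-valued version of these facts. Gassiat and Suciu \cite{GS} use a rough initial control in a gradient flow, and Zaslavski \cite{Za} proves generic existence of optimal controls without convexity. The mechanism behind the first result resembles pinning by wiggly energies \cite{ACJ}. The second algorithm is a form of dual averaging or Bregman iteration \cite{Ne,PW,FL}, and is akin to the level-set update of \cite{AA}. The last steps of its analysis follow \cite{Si,AMA,LSJR}.

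Section 2 sets up the problem, the perturbation and Pontryagin's principle. Section 3 treats in turn the basic MSA, two error estimates, the two augmented methods and their convergence. Section 4 gives two examples that delimit the results.

\textbf{Notation} The letters $C,c$ denote positive constants that may change from line to line. For $0<\alpha\le1$, $C^\alpha$ is the space of $\alpha$-H\"older functions. A superscript $\mathbb C$ denotes complexification.

\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. Let $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$ have bounded, measurable, symmetric and uniformly elliptic coefficients. Let $U_{ad},V_{ad}$ be nonempty compact subsets of a compact interval $I$ of length $|I|>0$. Fix any integer $\ell\ge0$ and put $E_i=H^{\ell+i}(I)$ for $i=1,\dots,4$.

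We treat the two controls together. Let $Z$ be the disjoint union of $\overline{\Omega_T}$ and $\overline{\Sigma_T}$, with points $\xi=(x,t)$ and with the measure $d\xi$ equal to $dx\,dt$ and $ds\,dt$ on the two parts. Let $U(\xi)$ be $U_{ad}$ on the first part and $V_{ad}$ on the second. On the second part we write $u$ for $v$ and $F$ for $G$. A control is then a measurable function on $Z$ with $u(\xi)\in U(\xi)$. Continuous functions on $\overline{\Omega_T}$ are regarded as functions on $Z$.

\begin{assumption}\label{ass}
The maps $y\mapsto f(\cdot,y,\cdot)$ and $y\mapsto F(\cdot,y,\cdot)$ from $\R$ to $\mathrm{Lip}(Z;E_4)$, and the map $y\mapsto L(\cdot,y)$ from $\R$ to $\mathrm{Lip}(\overline\Omega)$, are infinitely differentiable. Moreover $f_y\ge-C_0$ for a constant $C_0$, $y_0$ is Lipschitz, and $g\in L^1(Z;C(I))$.
\end{assumption}

This assumption is in force throughout. We call the data \emph{analytic} if the three maps are real analytic, as they are for polynomials in $y$.

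For $h\in L^\infty(Z)$, let $z=\cG h$ solve $\partial_tz+Az=h$ in $\Omega_T$, $\partial_{n_A}z=h$ on $\Sigma_T$, $z(0)=0$. Let $\cS z_0$ solve the homogeneous equation with initial value $z_0$. Let $\cG^*$ and $\cS^*$ be the same operators with time reversed, so that $\int_Zh'\,\cG h=\int_Zh\,\cG^*h'$. There is $\gamma\in(0,1)$ such that, for $0<\alpha\le1$,
\begin{equation}\label{eq:holder}
\|\cG h\|_{C^\gamma(\overline{\Omega_T})}\le C\|h\|_{L^\infty(Z)},\qquad
\|\cS z_0\|_{C^{\alpha\gamma}(\overline{\Omega_T})}\le C\|z_0\|_{C^\alpha(\overline\Omega)},
\end{equation}
and likewise for $\cG^*,\cS^*$. Indeed, \cite[Theorem 4.5]{DER} gives a H\"older estimate for zero initial data and right-hand sides in $L^\infty(0,T;W^{1,r}(\Omega)^*)$, $1<r<N/(N-1)$. This covers $\cG h$, and also $\cS z_0-z_0$ for Lipschitz $z_0$. The case $\alpha<1$ follows by Lipschitz approximation of $z_0$ and the maximum principle.

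Put $\beta=\gamma^2/4$ and $X_1=C^{2\beta}(Z;E_4)$. Let $X$ be the closure of $X_1$ in $C^\beta(Z;E_3)$. The embedding $X_1\subset X$ is compact, so $X$ is separable. The regular part of the Hamiltonian will lie in $X$, and we fix $\eta\in X$.

For $w\in L^\infty(Z;E_2^*)$ and $\phi\in X$, write $\phi\cdot w\in L^\infty(Z)$ for the pointwise pairing and $\langle w,\phi\rangle=\int_Z\phi\cdot w\,d\xi$. Define
\begin{align*}
\|w\|_*&=\sup_{\|\phi\|_X\le1}|\langle w,\phi\rangle|,\\
\|w\|_Y&=\|w\|_*+\sup_{\|\phi\|_X\le1}\big(\|\cG(\phi\cdot w)\|_{C^{\gamma/2}}+\|\cG^*(\phi\cdot w)\|_{C^{\gamma/2}}\big).
\end{align*}
Let $Y$ be the completion of $L^\infty(Z;E_2^*)$ in the second norm. The expressions $\langle w,\phi\rangle$, $\cG(\phi\cdot w)$ and $\cG^*(\phi\cdot w)$ extend to bounded bilinear maps on $Y\times X$.

Let $\cK$ be the convex set of relaxed controls, that is, of those $w$ for which $w(\xi)$ is a probability measure on $U(\xi)$. A control $u$ gives $\delta_u\in\cK$, with $\phi\cdot\delta_u=\phi(\xi,u(\xi))$. When a map is defined on $\cK$, its value at $u$ means its value at $\delta_u$.

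\begin{lemma}\label{lem:Y}
The function $\|\cdot\|_*$ is a norm on $Y$, and for some $\theta\in(0,1)$
\begin{equation}\label{eq:interp}
\|w\|_Y\le C\|w\|_{L^\infty}^{1-\theta}\|w\|_*^\theta\qquad\text{for }w\in L^\infty(Z;E_2^*).
\end{equation}
The set $\cK$ is compact in $Y$, and $u\mapsto\delta_u\in Y$ is continuous for $L^1$ convergence of controls.
\end{lemma}
\begin{proof}
The identity $\int_Zh\,\cG(\phi\cdot w)=\langle w,\phi\,\cG^*h\rangle$ and \eqref{eq:holder} give
$\|\cG(\phi\cdot w)\|_{L^1}\le C\|\phi\|_X\|w\|_*$, and the same holds for $\cG^*$. This bound extends to $w\in Y$, which proves the first claim. Interpolation between $L^1$ and $C^\gamma$ gives \eqref{eq:interp}.

The set $\cK$ is weakly$^*$ sequentially compact in $L^\infty(Z;E_2^*)$. The unit ball of $X$ is relatively compact in $C(Z;E_2)$, so weak$^*$ convergence implies convergence in $\|\cdot\|_*$, and hence in $Y$. Finally, $\|\delta_u-\delta_{u'}\|_*\le C\|u-u'\|_{L^1}$.
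\end{proof}

Write $f(y)$ for the function $\xi\mapsto f(\xi,y(\xi),\cdot)$, and similarly for $F$, $L$ and their derivatives. The state and adjoint equations for $w\in\cK$ are
\begin{equation}\label{eq:state}
\begin{aligned}
y&=\cS y_0-\cG\big(f(y)\cdot w\big),\\
p&=\cS^*L_y(y(T))+\cG^*\big((F_y(y)-pf_y(y))\cdot w\big).
\end{aligned}
\end{equation}
With their solutions, set
\[
j(w)=\langle w,F(y)+\eta\rangle+\int_\Omega L(y(T))\,dx,\qquad Q(w)=\eta+F(y)-pf(y).
\]

\begin{lemma}\label{lem:j}
The maps $j$ and $Q-\eta$ extend to infinitely differentiable maps from an open neighbourhood of $\cK$ in $Y$ into $\R$ and $X_1$. They are real analytic if the data are analytic. Moreover $j'(w)w'=\langle w',Q(w)\rangle$. In particular, $\langle w',Q'(w)w''\rangle$ is symmetric in $w',w''\in Y$.
\end{lemma}
\begin{proof}
For $w\in\cK$, the nonlinearity of the state equation is locally Lipschitz in $y$, is bounded at $y=0$, and has derivative at least $-C_0$, all uniformly in $w$. Truncation and comparison with a linear equation give a unique bounded solution, with a bound independent of $w$. By \eqref{eq:holder} the states are bounded in $C^\gamma$. By compactness and uniqueness, they depend continuously on $w\in\cK$ in $C^{\gamma/2}$.

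The superposition operator $y\mapsto f(y)$ is infinitely differentiable from $C^{\gamma/2}$ to $C^{\gamma/2}(Z;E_4)\subset X_1$, by Taylor's formula. For analytic data it has a locally bounded holomorphic extension, so it is analytic. The same holds for $F$, $L$ and their derivatives.

We pose the two equations \eqref{eq:state} in $C^{\gamma/2}$ and $C^{2\beta}$. At $w\in\cK$ their linearizations in the unknowns are $z\mapsto z+\cG(bz)$ and $z\mapsto z+\cG^*(bz)$, where $b=f_y(y)\cdot w\in L^\infty(Z)$. These are compact perturbations of the identity. They are injective by uniqueness of weak solutions, so they are invertible. The implicit function theorem, applied along the compact graph over $\cK$, extends $y$ and $p$, and thus $j$ and $Q$, with the stated regularity.

Let $w,w'$ be bounded. The derivative $z$ of the state in the direction $w'$ solves $z=-\cG(bz+f(y)\cdot w')$. Testing with $p$ gives
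\[
\int_\Omega L_y(y(T))z(T)\,dx+\int_Z(F_y(y)\cdot w)z\,d\xi=-\langle w',pf(y)\rangle .
\]
This is the formula for $j'$, and it extends by density.
\end{proof}

\subsection{The perturbation}
Let $(e_i)$ be an orthonormal basis of $E_2$ and $\zeta=\sum_i\chi_ie_i$, with independent standard normal $\chi_i$. The embedding $E_2\subset E_1$ is Hilbert--Schmidt, so $\zeta$ is a Gaussian element of $E_1\subset C(I)$. Fix $\varepsilon>0$, take independent copies $\zeta_{n,i}$ of $\zeta$, and define
\begin{equation}\label{eq:W}
W(t,u)=\varepsilon\sum_{n\ge1}n^{-3/4}\,\zeta_{n,\lfloor2^nt/T\rfloor}(u).
\end{equation}
The partial sums $W_n$ form a martingale. For every $r<\infty$ they converge almost surely in $L^r(0,T;E_1)$, and $\mathbb E\|W\|_{L^r(0,T;E_1)}\le C_r\varepsilon$. The variance of the tail decays slowly:
\[
\sigma_n^2:=\varepsilon^2\sum_{m>n}m^{-3/2}\ge2\varepsilon^2(n+1)^{-1/2}.
\]

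\begin{lemma}\label{lem:noise}
Let $\psi:Z\times C(I)\to\R$ be measurable in the first variable and $1$-Lipschitz in the second, with $\psi(\cdot,0)\in L^1(Z)$. Almost surely, the function
\[
\Psi(q)=\int_Z\psi\big(\xi,W(t)+q(\xi)\big)\,d\xi
\]
is real analytic on $X$, and $\Psi'(q)\phi=\langle\bw(q),\phi\rangle$, where $\bw:X\to Y$ extends to a holomorphic map $X^{\mathbb C}\to Y^{\mathbb C}$ that is bounded on bounded sets.
\end{lemma}
\begin{proof}
\emph{Step 1: Gaussian smoothing.} Put $\psi_n(\xi,a)=\mathbb E\,\psi(\xi,a+\sigma_n\zeta)$. For $b\in E_2$, the Cameron--Martin formula \cite[Section 2.4]{Bo} gives
\[
\psi_n(\xi,a+b)-\psi(\xi,a)=\mathbb E\Big[\big(\psi(\xi,a+\sigma_n\zeta)-\psi(\xi,a)\big)
\exp\Big(\frac{(b,\zeta)}{\sigma_n}-\frac{(b,b)}{2\sigma_n^2}\Big)\Big].
\]
Here $(\cdot,\cdot)$ is the product of $E_2$ and $(b,\zeta)=\sum_i\chi_i(b,e_i)$. Extend this product bilinearly. The right side is then holomorphic in $b\in E_2^{\mathbb C}$. By the Cauchy--Schwarz inequality it is bounded by $C\exp(\|b\|^2/(2\sigma_n^2))$.

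Let $D_n(\xi,a,b)\in(E_2^*)^{\mathbb C}$ be its derivative in $b$, and fix an integer $R\ge1$. By Cauchy's estimates, $D_n(\xi,a,\cdot)$ and $D_{n+1}(\xi,a,\cdot)$ are bounded and Lipschitz on $\{\|b\|\le R\}$ with constant
\[
\Gamma_n=\exp(C_R\sqrt n),
\]
uniformly in $\xi$ and $a$. Also
\begin{equation}\label{eq:mart}
\mathbb E\,D_{n+1}\big(\xi,a+\varepsilon(n+1)^{-3/4}\zeta,b\big)=D_n(\xi,a,b).
\end{equation}
For real $b$ this holds because the variances add, and for complex $b$ it follows by analytic continuation.

\emph{Step 2: cancellation in time.} The map $\bw_n(q)(\xi)=D_n(\xi,W_n(t),q(\xi))$ is holomorphic from $X^{\mathbb C}$ to $L^\infty(Z;E_2^*)^{\mathbb C}$. Fix $q,\phi$ in the ball $X_R$ of radius $R$ in $X^{\mathbb C}$. Split the integral $\langle\bw_{n+1}(q)-\bw_n(q),\phi\rangle$ over the $2^{n+1}$ dyadic time intervals. Conditionally on $W_n$, the pieces are independent, centred by \eqref{eq:mart}, and bounded by $C\Gamma_n2^{-n}$. Hoeffding's inequality gives
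\[
\mathbb P\big(|\langle\bw_{n+1}(q)-\bw_n(q),\phi\rangle|>\Gamma_n2^{-n/4}\big)\le4\exp(-c\,2^{n/2}).
\]
For some $\nu\ge1$ and all $\delta\in(0,1)$, the ball $X_R$ contains a $\delta$-net for the norm of $C(Z;E_2^{\mathbb C})$ with at most $\exp(C\delta^{-\nu})$ elements. To see this, sample on a $c\delta^{1/\beta}$-net of $Z$, and approximate each value in a subspace of $E_2^{\mathbb C}$ of dimension $O(1/\delta)$.

Choose $\delta=2^{-n/(4\nu)}$. There are at most $\exp(C2^{n/4})$ pairs $(q,\phi)$ of net points. A union bound, the Borel--Cantelli lemma and the bounds of Step 1 show that almost surely, for all large $n$,
\[
\sup_{q\in X_R}\|\bw_{n+1}(q)-\bw_n(q)\|_*\le C\Gamma_n2^{-n/(4\nu)}.
\]
By \eqref{eq:interp}, the supremum in the norm of $Y$ is at most $C\Gamma_n2^{-\theta n/(4\nu)}$. This is summable, since $\log\Gamma_n=O(\sqrt n)$. Hence, almost surely, $\bw_n$ converges uniformly on every $X_R$ to a holomorphic map $\bw$.

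\emph{Step 3: identification.} For real $q$, $\bw_n(q)$ is the derivative of $\Psi_n(q)=\int_Z\psi_n(\xi,W_n+q)\,d\xi$. Moreover $|\Psi_n-\Psi|\le C(\sigma_n+\|W_n-W\|_{L^1(0,T;E_1)})\to0$. Therefore $\Psi(q')-\Psi(q)=\int_0^1\langle\bw(q+s(q'-q)),q'-q\rangle\,ds$, and the lemma follows.
\end{proof}

Put $\hat g=g+W$. From now on,
\[
\Psi(q)=\int_Z\min_{u\in U(\xi)}\big[\hat g(\xi,u)+q(\xi,u)\big]\,d\xi .
\]
This is a concave function on $X$.

\begin{proposition}\label{prop:R}
Almost surely, $\hat g$ has the following properties.
\begin{enumerate}
\item[\rm(R1)] For every $q\in X$, the minimum in $\Psi(q)$ is attained at exactly one point $\bu(q)(\xi)$ for a.e.\ $\xi$. The map $\bw(q)=\delta_{\bu(q)}$ is real analytic from $X$ to $Y$, its derivative is bounded on bounded sets, and $\Psi'=\bw$. The map $\bu:X\to L^1(Z)$ is Lipschitz on bounded sets.
\item[\rm(R2)] For every nonempty open $O\subset Z$, every $a\in C(I)$ and every $\delta>0$, the set $\{\xi\in O:\|\hat g(\xi,\cdot)-a\|_{C(I)}<\delta\}$ has positive measure.
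\item[\rm(R3)] For a.e.\ $\xi$, there is no interval of positive length on which $\hat g(\xi,\cdot)$ agrees with an element of $E_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(R1) Apply Lemma \ref{lem:noise} to $\psi(\xi,a)=\min_{U(\xi)}(g(\xi,\cdot)+a)$. If $u$ is a measurable selection of minimizers, then $\Psi(q')\le\Psi(q)+\langle\delta_u,q'-q\rangle$ for all $q'$. Hence $\|\delta_u-\bw(q)\|_*=0$, and $\delta_u=\bw(q)$. Apply this to the smallest and the largest minimizer, and test with $\iota(\xi,u)=u$. It follows that they agree a.e.

Adding a nondecreasing function of $u$ cannot increase a unique minimizer. So if $|\partial_u(q'-q)|\le\delta$, both $\bu(q)$ and $\bu(q')$ lie between $\bu(q+\delta\iota)$ and $\bu(q-\delta\iota)$. On bounded sets this gives
\[
\|\bu(q')-\bu(q)\|_{L^1}\le\langle\bw(q-\delta\iota)-\bw(q+\delta\iota),\iota\rangle\le C\delta .
\]

(R2) It suffices to treat countably many triples $(O,a,\delta)$. Apply Lemma \ref{lem:noise} to
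\[
\psi(\xi,a')=\mathbf 1_O(\xi)\big(\tfrac\delta2-\|g(\xi,\cdot)+a'-a\|_{C(I)}\big)_+ .
\]
Since $C(I)$ is separable and $E_4$ is dense in it, the resulting integral is positive for some constant $q\in E_4$. It is analytic on $X$, so it cannot vanish on a neighbourhood of $0$. Hence it is positive at some $q$ with $|q|<\delta/2$, which proves the claim.

(R3) Fix $\xi$ and an interval $I'\subset I$ with distinct rational endpoints. The restriction of $W(t)$ to $I'$ is centred Gaussian with Cameron--Martin space $H^{\ell+2}(I')$. This space is infinite-dimensional, so it has probability zero \cite[Section 2.4]{Bo}. So does each of its translates: otherwise the difference of two independent copies would lie in the space with positive probability. Fubini's theorem and a countable union over $I'$ finish the proof.
\end{proof}

\emph{We now fix a sample for which \textup{(R1)--(R3)} hold.} These properties do not involve $f,F,L,y_0$ or $\eta$. The rest of the argument is deterministic.

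\subsection{Pontryagin's principle}
The Hamiltonian is $H(\xi,y,u,p)=\hat g+\eta+F-pf$. Along the state and adjoint of a control $\bar u$, it equals $\hat g+Q(\bar u)$ as a function of $(\xi,u)$. We call $\bar u$ an \emph{extremal} if it satisfies Pontryagin's principle \cite{RZ}, that is, if $\bar u(\xi)$ minimizes this function over $U(\xi)$ for a.e.\ $\xi$. By (R1), the extremals correspond bijectively, through $\bar u=\bu(\bar q)$, to the fixed points $\bar q$ of
\[
M=Q\circ\bw:X\to X .
\]
We call $\eta$ \emph{regular} if $\id-M'(\bar q)$ is invertible at every fixed point. We write $J=j+\cR$ on $\cK$, where $\cR(w)=\int_Z\int\hat g(\xi,u)\,w(\xi)(du)\,d\xi$.

\begin{theorem}\label{thm:P}
An optimal control exists, and every optimal control is an extremal. The regular $\eta$ form an open dense subset of $X$, and for each of them there are finitely many extremals.
\end{theorem}
\begin{proof}
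Since $X$ is dense in $L^1(Z;C(I))$, the affine function $\cR$ is continuous on $\cK$. So $J$ attains its minimum on $\cK$. By Lemma \ref{lem:j}, any minimizer $w$ also minimizes $\cR+\langle\cdot,Q(w)\rangle$ on $\cK$. By (R1), $w=\bw(Q(w))$. This proves the first statement.

The map $M_0=M-\eta$ does not depend on $\eta$. It has relatively compact range and compact derivatives. Hence $\id-M_0$ is a proper smooth Fredholm map of index zero on a separable space. Its regular values are exactly the regular $\eta$. They are dense by the Sard--Smale theorem \cite{Sm} and open by properness. Their preimages are compact and discrete, hence finite.
\end{proof}

\section{Method of Successive Approximations}
\subsection{Basic MSA}
The basic MSA is $u_{k+1}=\bu(Q(u_k))$, which is the Picard iteration for $M$. Its linearization is
\[
M'(q)=-KB,\qquad K=Q'(\bw(q)):Y\to X,\qquad B=-\bw'(q):X\to Y .
\]
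Both $K$ and $B$ are symmetric, and $\langle B\phi,\phi\rangle\ge0$ because $\Psi$ is concave.

\begin{lemma}\label{lem:spec}
The operator $M'(q)$ is compact and has real spectrum. If $\phi$ is an eigenvector for a nonzero eigenvalue, then $\langle B\bar\phi,\phi\rangle>0$.
\end{lemma}
\begin{proof}
Compactness holds because $K$ is bounded into $X_1$. Let $-KB\phi=\mu\phi$ with $\mu\ne0$ and $0\ne\phi\in X^{\mathbb C}$. If $\langle B\bar\phi,\phi\rangle=0$, the Cauchy--Schwarz inequality gives $\|B\phi\|_*=0$. Then $B\phi=0$, which is impossible. Finally, $\mu\langle B\bar\phi,\phi\rangle=-\langle B\bar\phi,KB\phi\rangle$ is real.
\end{proof}

An eigenvalue below $-1$ makes a fixed point unstable for the basic MSA. The penalty in Algorithm \ref{alg:2} below removes this instability.

\subsection{Error estimates}
For two controls $u,u'$, set
\[
\mathrm{Err}(u,u')=j(u')-j(u)-\langle\delta_{u'}-\delta_u,Q(u)\rangle .
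\]
This is the increment of $J$ minus the integrated increment of the Hamiltonian. The first estimate is \cite[Lemma 3.3]{YZ} in the present setting.

\begin{lemma}\label{lem:err1}
There is $\tilde C$, independent of $g$, $W$ and $\eta$, such that $|\mathrm{Err}(u,u')|\le\tilde C\|u'-u\|_{L^2(Z)}^2$.
\end{lemma}
\begin{proof}
Let $y^s,p^s$ be the state and adjoint of $w^s=(1-s)\delta_u+s\delta_{u'}$. They are uniformly bounded. The difference $y^s-y^0$ solves a linear equation with bounded coefficients and a source bounded by $C|u'-u|$. The energy estimate for it, followed by the one for $p^s-p^0$, gives
\[
\|y^s-y^0\|_{L^2(Z)}+\|(y^s-y^0)(T)\|_{L^2(\Omega)}+\|p^s-p^0\|_{L^2(Z)}\le C\|u'-u\|_{L^2(Z)} .
\]
Now use $\mathrm{Err}(u,u')=\int_0^1\langle\delta_{u'}-\delta_u,Q(w^s)-Q(w^0)\rangle\,ds$ and the pointwise bound $|\partial_u(Q(w^s)-Q(w^0))|\le C(|y^s-y^0|+|p^s-p^0|)$.
\end{proof}

The second estimate compares two pointwise minimizers. Fix an open ball $\cB\subset X$ that contains the compact set $Q(\cK)$, and put
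\[
\Lambda=\sup_{\cK}\|Q'\|_{\mathcal L(Y,X)}\,\sup_{\cB}\|\bw'\|_{\mathcal L(X,Y)},\qquad
d(q,q')=-\langle\bw(q')-\bw(q),q'-q\rangle\ge0 .
\]

\begin{lemma}\label{lem:err2}
There is $C_1>0$ such that, for all $q,q'\in\cB$,
\begin{align}
|\mathrm{Err}(\bu(q),\bu(q'))|&\le\tfrac\Lambda2\,d(q,q'),\label{eq:err2}\\
\|M(q')-M(q)\|_X&\le\tfrac12\|q'-q\|_X+C_1d(q,q')^{1/2}.\label{eq:ehr}
\end{align}
\end{lemma}
\begin{proof}
Write $\phi=q'-q$, $w=\bw(q)$ and $\Delta=\bw(q')-w$. Set
\[
\bar B=-\int_0^1\bw'(q+s\phi)\,ds,\qquad \bar K=2\int_0^1(1-s)\,Q'(w+s\Delta)\,ds .
\]
The form $(\phi_1,\phi_2)_B=\langle\bar B\phi_1,\phi_2\rangle$ is symmetric and nonnegative. Let $|\cdot|_B$ be its seminorm. The operator $S=\bar K\bar B$ is symmetric for this form, and $\|S\|_{\mathcal L(X)}\le\Lambda$. We have
\[
\Delta=-\bar B\phi,\qquad d(q,q')=|\phi|_B^2,\qquad \mathrm{Err}(\bu(q),\bu(q'))=\tfrac12(\phi,S\phi)_B .
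\]
We use Reid's argument \cite{Re}. Symmetry gives $|S^m\phi|_B^2\le|\phi|_B|S^{2m}\phi|_B$. By iteration,
\[
|S\phi|_B\le|\phi|_B^{1-2^{-n}}\big(C\Lambda^{2^n}\|\phi\|_X\big)^{2^{-n}} .
\]
Letting $n\to\infty$ gives $|S\phi|_B\le\Lambda|\phi|_B$, and hence \eqref{eq:err2}.

The Cauchy--Schwarz inequality also gives $\|\Delta\|_*\le Cd(q,q')^{1/2}$. Write $M(q')-M(q)=\tilde K\Delta$, where $\tilde K=\int_0^1Q'(w+s\Delta)\,ds$. Then $\|\tilde K\Delta\|_{X_1}\le C\|\phi\|_X$. If $\|w'\|_{L^\infty(Z;E_2^*)}\le1$, then
\[
\langle w',\tilde K\Delta\rangle=\langle\Delta,\tilde Kw'\rangle\le C\|\Delta\|_* .
\]
Thus $\|\tilde K\Delta\|_{L^1(Z;E_2)}\le Cd(q,q')^{1/2}$. Since $X_1\subset X$ is compact, Ehrling's inequality $\|\cdot\|_X\le\delta\|\cdot\|_{X_1}+C_\delta\|\cdot\|_{L^1(Z;E_2)}$ holds for every $\delta>0$. A small $\delta$ gives \eqref{eq:ehr}.
\end{proof}

\subsection{Augmented MSA}
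The first method is Algorithm 2 of \cite{YZ}, unchanged.

\begin{algorithm}[H]
\caption{Augmented MSA with quadratic penalty}\label{alg:1}
\begin{algorithmic}[1]
\State Fix $\rho>0$ and any control $u_1$.
\For{$k=1,2,\dots$}
\State Compute the state $y_k$ and the adjoint $p_k$ of $u_k$ from \eqref{eq:state}.
\State Choose any measurable $u_{k+1}$ such that, for a.e.\ $\xi$,
\[
u_{k+1}(\xi)\in\operatorname*{arg\,min}_{u\in U(\xi)}\big[H(\xi,y_k,u,p_k)+\rho(u-u_k(\xi))^2\big].
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The quadratic penalty can block a jump to a distant, better value of the control forever. The second method stores a function $q_k\in X$ with $u_k=\bu(q_k)$ and uses the penalty
\[
P_k(\xi,u)=(\hat g+q_k)(\xi,u)-(\hat g+q_k)(\xi,u_k(\xi)).
\]
Like $(u-u_k)^2$, it is nonnegative on $U(\xi)$ and vanishes at $u_k(\xi)$. With $q_{k+1}$ defined below, the augmented Hamiltonian $H+\rho P_k$ equals $(1+\rho)(\hat g+q_{k+1})$ up to a term independent of $u$. So $P_{k+1}$ is its excess over its minimum, divided by $1+\rho$.

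\begin{algorithm}[H]
\caption{Augmented MSA with excess penalty}\label{alg:2}
\begin{algorithmic}[1]
\State Fix $\rho>0$ and $q_1\in\cB$, for example $q_1=Q(u)$ for any control $u$. Put $u_1=\bu(q_1)$.
\For{$k=1,2,\dots$}
\State Compute the state $y_k$ and the adjoint $p_k$ of $u_k$ from \eqref{eq:state}.
\State Put $q_{k+1}=\big(\rho q_k+Q(u_k)\big)/(1+\rho)$.
\State Put $u_{k+1}=\bu(q_{k+1})$, the pointwise minimizer of $H+\rho P_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\cB$ is convex and contains $Q(\cK)$, all $q_k$ lie in $\cB$.

\subsection{Convergence of the algorithms}
Let $C_H$ be a bound for $|h|$ and $|\partial_uh|$ on $Z\times I$, valid for all $h\in Q(\cK)$.

\begin{theorem}\label{thm:A}
Let Assumption \ref{ass} hold, and let $\hat g=g+W$ satisfy \textup{(R2)} and \textup{(R3)}, as it does almost surely. Let $\eta\in X$ and $\rho>\tilde C$. Then every sequence generated by Algorithm \ref{alg:1} converges to a control $\bar u$, almost everywhere and in $L^r(Z)$ for all $r<\infty$. The states and adjoints converge uniformly to those of $\bar u$, denoted $\bar y,\bar p$. For a.e.\ $\xi$, the value $\bar u(\xi)$ minimizes $H(\xi,\bar y,u,\bar p)+\rho(u-\bar u(\xi))^2$ over $U(\xi)$.
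\end{theorem}
\begin{proof}
\emph{Step 1: limit pairs.} Comparing $u_{k+1}$ with $u_k$ in the minimization step and using Lemma \ref{lem:err1}, we get
\[
J(u_{k+1})-J(u_k)\le-(\rho-\tilde C)\|u_{k+1}-u_k\|_{L^2(Z)}^2 .
\]
Since $J$ is bounded, $\sum_k|u_{k+1}-u_k|^2$ is integrable. Let $Z_0$ be a set of full measure on which $u_{k+1}(\xi)-u_k(\xi)\to0$, all minimization steps hold, and the conclusion of (R3) holds. For $\xi\in Z_0$, the set $\omega(\xi)$ of limit points of $u_k(\xi)$ is a compact interval contained in $U(\xi)$. We must show that it is a point.

The functions $h_k=Q(u_k)$ lie in a compact subset of $X$. Let $\mathcal H$ be the set of their limit points. Call $(h,u)$ a \emph{limit pair at $\xi$} if it is a limit point of $(h_k,u_k(\xi))$. By compactness, every $h\in\mathcal H$ and every $u\in\omega(\xi)$ belongs to a limit pair at $\xi$. Passing to the limit in the minimization step, each limit pair at $\xi\in Z_0$ satisfies
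\begin{equation}\label{eq:pair}
(\hat g+h)(\xi,u)-(\hat g+h)(\xi,u')\le\rho(u-u')^2\qquad\text{for all }u'\in U(\xi).
\end{equation}

\emph{Step 2: the Hamiltonians cannot oscillate.} We claim that $\partial_uh(\xi_0,u_*)$ is the same for all $h\in\mathcal H$, whenever $\xi_0\in Z$ and $u_*$ is an interior point of $U(\xi_0)$.

Suppose not. By continuity there are $h,\tilde h\in\mathcal H$, $b\in\R$, $\kappa>0$, an open neighbourhood $O$ of $\xi_0$, and $\lambda>0$ with $9\rho\lambda<\kappa$, such that $[u_*-2\lambda,u_*+2\lambda]\subset U(\xi)$ for $\xi\in O$ and
\[
\partial_uh\ge b+2\kappa,\qquad \partial_u\tilde h\le b-2\kappa\qquad\text{on }O\times[u_*-2\lambda,u_*+2\lambda].
\]
Put $u_\pm=u_*\pm\lambda$, and consider the double well
\[
a(u)=-bu+m\operatorname{dist}(u,\{u_-,u_+\}),\qquad m=C_H+|b|+\rho|I|+1 .
\]
Choose $\delta>0$ with $2\delta<\min\{\lambda,\kappa\lambda\}$. By (R2) there is $\xi\in O\cap Z_0$ with $\|\hat g(\xi,\cdot)-a\|_{C(I)}<\delta$.

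Let $u\in\omega(\xi)$, and let $u'$ be a point of $\{u_-,u_+\}$ nearest to $u$. Then \eqref{eq:pair}, for a limit pair containing $u$, gives
\[
(m-|b|-C_H)|u-u'|\le2\delta+\rho|I|\,|u-u'| .
\]
Hence $|u-u'|\le2\delta<\lambda$. Since $\omega(\xi)$ is an interval, all of it lies within distance $2\delta$ of a single well.

If this well is $u_+$, take a limit pair $(h,u)$ at $\xi$ and put $u'=u_-$. If it is $u_-$, take a limit pair $(\tilde h,u)$ and put $u'=u_+$. In both cases $\lambda\le|u-u'|\le3\lambda$, and the left side of \eqref{eq:pair} is at least $2\kappa|u-u'|-2\delta>\kappa\lambda$. The right side is at most $9\rho\lambda^2<\kappa\lambda$. This contradiction proves the claim.

\emph{Step 3: the controls converge.} Suppose that $\omega(\xi)$ has positive length for some $\xi\in Z_0$. By Step 2, any two elements of $\mathcal H$ differ by a constant on $\{\xi\}\times\omega(\xi)$. Fix one $h\in\mathcal H$. Then \eqref{eq:pair} holds with this $h$ for all $u,u'\in\omega(\xi)$. Exchanging $u$ and $u'$ shows that $(\hat g+h)(\xi,\cdot)$ has derivative zero on $\omega(\xi)$. So $\hat g(\xi,\cdot)$ agrees there with a constant minus $h(\xi,\cdot)$, which is an element of $E_2$. This contradicts (R3).

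Thus $u_k\to\bar u$ a.e., and in $L^r$ by dominated convergence. The states and adjoints converge by Lemma \ref{lem:Y} and the proof of Lemma \ref{lem:j}. The last assertion is \eqref{eq:pair}.
\end{proof}

We turn to Algorithm \ref{alg:2}. Define the residual and the reduced cost by
\[
\mathsf r(q)=M(q)-q,\qquad \cE(q)=J(\bu(q))=j(\bw(q))+\Psi(q)-\langle\bw(q),q\rangle .
\]
Then $\cE'(q)\phi=\langle\bw'(q)\phi,\mathsf r(q)\rangle$, so that
\begin{equation}\label{eq:grad}
\|\cE'(q)\|_{X^*}\le C\|\mathsf r(q)\|_X\qquad\text{on }\cB .
\end{equation}
We apply Simon's finite-dimensional reduction \cite{Si} to the Fredholm map $\mathsf r$ in place of $\cE'$.

\begin{lemma}\label{lem:LS}
Let $\mathsf r(\bar q)=0$. If the data are analytic or $\eta$ is regular, there is $\vartheta\in(0,\frac12]$ such that
\[
|\cE(q)-\cE(\bar q)|^{1-\vartheta}\le C\|\mathsf r(q)\|_X\qquad\text{for $q$ near $\bar q$}.
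\]
If $\eta$ is regular, one can take $\vartheta=\frac12$.
\end{lemma}
\begin{proof}
Choose a finite-rank operator $\Pi$ such that $\mathsf r'(\bar q)+\Pi$ is invertible, with $\Pi=0$ if $\eta$ is regular. The map $\Phi(q)=\mathsf r(q)+\Pi(q-\bar q)$ is a diffeomorphism near $\bar q$. Put $\hat q=\Phi^{-1}(\Pi(q-\bar q))$. Since $\Phi(q)-\Phi(\hat q)=\mathsf r(q)$, we have $\|q-\hat q\|\le C\|\mathsf r(q)\|$. Hence $\|\mathsf r\|\le C\|\mathsf r(q)\|$ on the segment from $q$ to $\hat q$. By \eqref{eq:grad},
\[
|\cE(q)-\cE(\hat q)|\le C\|\mathsf r(q)\|^2 .
\]
If $\Pi=0$, then $\hat q=\bar q$ and the proof is complete.

For analytic data, (R1) and Lemma \ref{lem:j} show that the restriction $e$ of $\cE\circ\Phi^{-1}$ to the range of $\Pi$ is an analytic function of finitely many variables. \L ojasiewicz's inequality \cite{Lo} states that $|e(z)-e(0)|^{1-\vartheta}\le C|\nabla e(z)|$ near $0$, for some $\vartheta\in(0,\frac12]$. With \eqref{eq:grad}, this gives
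\[
|\cE(\hat q)-\cE(\bar q)|^{1-\vartheta}\le C\|\mathsf r(\hat q)\|\le C\|\mathsf r(q)\| .
\]
The two estimates together prove the lemma.
\end{proof}

\begin{theorem}\label{thm:B}
Let Assumption \ref{ass} hold, and let $\hat g=g+W$ satisfy \textup{(R1)}, as it does almost surely. Let $\eta\in X$, $\rho>\Lambda/2$ and $q_1\in\cB$. Algorithm \ref{alg:2} has the following properties.
\begin{enumerate}
\item[\rm(a)] The costs $J(u_k)$ are nonincreasing. The sequence $(u_k)$ is relatively compact in $L^2(Z)$, and all its limit points are extremals.
\item[\rm(b)] If the data are analytic or $\eta$ is regular, then $u_k$ converges to an extremal $\bar u$ in $L^r(Z)$ for all $r<\infty$. Moreover, for some $\kappa>0$,
\[
\sum_k\|u_{k+1}-u_k\|_{L^1(Z)}<\infty,\qquad\|u_k-\bar u\|_{L^1(Z)}\le Ck^{-\kappa}.
\]
\item[\rm(c)] If $\eta$ is regular, then $\|u_k-\bar u\|_{L^1(Z)}\le Ce^{-ck}$.
\end{enumerate}
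\end{theorem}
\begin{proof}
Write $\tau=1/(1+\rho)$, $\mathsf r_k=\mathsf r(q_k)$, $w_k=\bw(q_k)$ and $d_k=d(q_k,q_{k+1})$. Then $q_{k+1}=q_k+\tau\mathsf r_k$.

(a) The minimality of $u_{k+1}$ gives $\cR(w_{k+1})-\cR(w_k)\le-\langle w_{k+1}-w_k,q_{k+1}\rangle$. Also $Q(w_k)-q_{k+1}=\rho(q_{k+1}-q_k)$. With \eqref{eq:err2} we obtain
\begin{equation}\label{eq:descent}
J(u_{k+1})-J(u_k)\le-(\rho-\Lambda/2)\,d_k .
\end{equation}
Next, $\mathsf r_{k+1}=(1-\tau)\mathsf r_k+M(q_{k+1})-M(q_k)$. By \eqref{eq:ehr}, $\|\mathsf r_{k+1}\|\le(1-\frac\tau2)\|\mathsf r_k\|+C_1d_k^{1/2}$. Convexity of the square gives
\[
\|\mathsf r_{k+1}\|^2\le\big(1-\tfrac\tau2\big)\|\mathsf r_k\|^2+\tfrac{2C_1^2}\tau\,d_k .
\]
Put $c_1=\tau(\rho-\Lambda/2)/(2C_1^2)$ and $V_k=J(u_k)+c_1\|\mathsf r_k\|^2$. Together with \eqref{eq:descent}, this yields
\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k-\tfrac{c_1\tau}2\|\mathsf r_k\|^2 .
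\end{equation}
Hence $\mathsf r_k\to0$. The $q_k$ lie in the closed convex hull of $\{q_1\}\cup Q(\cK)$, which is compact. So all their limit points are fixed points of $M$, and (R1) gives (a).

(b), (c) Let $\bar q$ be a limit point of $(q_k)$. Then $\Delta_k=V_k-\cE(\bar q)$ decreases to zero. If some $\Delta_k$ vanishes, \eqref{eq:lyap} shows that the sequence is eventually constant. Otherwise, when $q_k$ lies in a small ball about $\bar q$, Lemma \ref{lem:LS} gives $\Delta_k^{1-\vartheta}\le C\|\mathsf r_k\|$. By concavity and \eqref{eq:lyap},
\[
\Delta_k^\vartheta-\Delta_{k+1}^\vartheta\ge\vartheta\Delta_k^{\vartheta-1}(\Delta_k-\Delta_{k+1})\ge c\|q_{k+1}-q_k\| .
\]
Start at an index where $\|q_k-\bar q\|$ and $\Delta_k$ are small. Summing this inequality shows, by induction, that the sequence never leaves the ball. Therefore $q_k\to\bar q$ and, for large $k$,
\[
\|q_k-\bar q\|\le\sum_{i\ge k}\|q_{i+1}-q_i\|\le C\Delta_k^\vartheta,\qquad \Delta_{k+1}\le\Delta_k-c\Delta_k^{2-2\vartheta}.
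\]
The recursion gives $\Delta_k=O(k^{-1/(1-2\vartheta)})$ if $\vartheta<\frac12$, and geometric decay if $\vartheta=\frac12$. Since $\bu:\cB\to L^1(Z)$ is Lipschitz and the controls are bounded, (b) and (c) follow.
\end{proof}

\begin{theorem}\label{thm:C}
In the setting of Theorem \ref{thm:B}, let $\eta$ be regular and $\rho>\Lambda$. For an open dense set of $q_1\in\cB$, the limit of Algorithm \ref{alg:2} is a strict local minimizer of \eqref{P} in $L^1(Z)$. Each globally optimal control is the limit for a nonempty open set of $q_1$.
\end{theorem}
\begin{proof}
The iteration map is $\Theta=(\rho\,\id+M)/(1+\rho)$. Since $\|M'\|\le\Lambda<\rho$ on $\cB$, it is a local diffeomorphism of $\cB$ into itself. Let $\bar q$ be one of its finitely many fixed points. By Lemma \ref{lem:spec}, the spectrum of $\Theta'(\bar q)$ consists of positive numbers $(\rho+\mu)/(1+\rho)$, where $\mu\ne1$ runs through the spectrum of $M'(\bar q)$. So $\bar q$ is hyperbolic. Call it a sink if all $\mu<1$. A sink has an open basin of attraction.

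If $\bar q$ is not a sink, the stable manifold theorem \cite{Ir} places the points whose orbits stay near $\bar q$ in a submanifold of positive codimension. Preimages of nowhere dense sets under the open continuous map $\Theta$ are nowhere dense. Hence the basin of $\bar q$ is meagre. By Theorem \ref{thm:B} and Baire's theorem, the union of the basins of the sinks is open and dense.

Let $\bar q$ be a sink and $\bar w=\bw(\bar q)$. Consider the differential equation
\[
\dot w=\bw(Q(w))-w\qquad\text{in }Y .
\]
The operators $\bw'(\bar q)Q'(\bar w)$ and $M'(\bar q)$ have the same nonzero spectrum, so $\bar w$ is an asymptotically stable equilibrium. The formula
\[
w(s)=e^{-s}w(0)+\int_0^se^{s'-s}\,\bw(Q(w(s')))\,ds'
\]
shows that $\cK$ is invariant. Since $\cR$ is affine and continuous on $\cK$, it also gives
\[
\frac d{ds}J(w)=\Psi(Q(w))-\cR(w)-\langle w,Q(w)\rangle\le0,
\]
with equality only at extremals. These are finite in number. Hence $J(w(0))>J(\bar w)$ for all $w(0)\in\cK\setminus\{\bar w\}$ near $\bar w$. By Lemma \ref{lem:Y}, $\bu(\bar q)$ is a strict local minimizer in $L^1$.

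Finally, a globally optimal control equals $\bu(\bar q)$ for a fixed point $\bar q$, by Theorem \ref{thm:P}, and $\bar q$ minimizes $\cE$. For a real eigenvector $\phi$ of $M'(\bar q)$ with eigenvalue $\mu\ne0$,
\[
0\le\cE''(\bar q)[\phi,\phi]=(1-\mu)\langle B\phi,\phi\rangle .
\]
Lemma \ref{lem:spec} and regularity give $\mu<1$. So $\bar q$ is a sink.
\end{proof}

\section{Examples}
The first example shows that the change of penalty is needed to reach an extremal.

\begin{proposition}\label{prop:stall}
In the setting of Theorem \ref{thm:A}, suppose that $D=\frac12\operatorname{diam}U_{ad}>0$, that $\rho D^2>4C_H+2$, and that $u_1$ is constant on $\Omega_T$. Then the limit of Algorithm \ref{alg:1} is not an extremal.
\end{proposition}
\begin{proof}
Let $u_a$ be the constant, and choose $u_b\in U_{ad}$ with $|u_b-u_a|\ge D$. Put
\[
a(u)=\min\{m|u-u_a|,\ m|u-u_b|-2C_H-1\},\qquad m=\max\{C_H+3,\,2\rho|I|\}.
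\]
Choose $0<\delta<\min\{\frac14,D,1/\rho\}$ with $\rho(D-\delta)^2\ge4C_H+2$. By (R2), $\|\hat g(\xi,\cdot)-a\|_{C(I)}<\delta$ on a subset of $\Omega_T\cap Z_0$ of positive measure. Fix $\xi$ in this set, and write $h_k=Q(u_k)(\xi,\cdot)$.

Suppose that $|u_k(\xi)-u_a|\le\delta$. The augmented Hamiltonian at $u_a$ is at most $h_k(u_a)+2\delta$. Where $a$ is given by its second branch, the augmented Hamiltonian is at least
\[
\rho(u_b-u_k(\xi))^2-3C_H-1-\delta>C_H+2\delta .
\]
Where $a$ is given by its first branch, it is at least $h_k(u_a)+3|u-u_a|-\delta$. Hence $|u_{k+1}(\xi)-u_a|\le\delta$.

By induction $|\bar u(\xi)-u_a|\le\delta$. Then $a(\bar u(\xi))\ge0$, because $m(D-\delta)\ge2C_H+1$. The limiting Hamiltonian is therefore at least $-C_H-\delta$ at $\bar u(\xi)$, while it is at most $-C_H-1+\delta$ at $u_b$.
\end{proof}

The second example shows that $W$ cannot be omitted from Theorem \ref{thm:B}, and that small smooth perturbations with compact support cannot replace it. It is a version of the classical chattering example.

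\begin{proposition}\label{prop:none}
Let $A=-\Delta$, $U_{ad}=\{-1,1\}$, $V_{ad}=\{0\}$, $y_0=0$ and $L=0$. Let $f=-u$, $F=\frac12y^2$ and $g_*=\varphi(x,t)u$ in $\Omega_T$, and let all data vanish on $\Sigma_T$. If $\varphi\in C_c^\infty(\Omega_T)$ has sufficiently small derivatives up to order four, in particular if $\varphi=0$, then \eqref{P} has no extremal.
\end{proposition}
\begin{proof}
Put $y_d=(\partial_t+\Delta)\varphi$ and $u_d=(\partial_t-\Delta)y_d$. For small $\varphi$ we have $|u_d|<1$. For any control, $y-y_d=\cG(u-u_d)$ and $p+\varphi=\cG^*(y-y_d)$, with zero boundary sources. An extremal satisfies $(p+\varphi)u=-|p+\varphi|$. Therefore
\[
\|y-y_d\|_{L^2(\Omega_T)}^2=\int_{\Omega_T}(p+\varphi)(u-u_d)\,dx\,dt\le0 .
\]
So $u=u_d$, which contradicts $|u|=1$.
\end{proof}

The convergence theorems concern the perturbed cost. The state and the adjoint of a control do not depend on the control cost. Hence an extremal found by Algorithm \ref{alg:2} satisfies Pontryagin's principle for the unperturbed cost $g$ up to an integrated Hamiltonian gap of at most $2\|W+\eta\|_{L^1(Z;C(I))}$. The threshold $\Lambda$ and the rates in Theorem \ref{thm:B} depend on the sample and on $\varepsilon$, and we prove no bound on them as $\varepsilon\to0$. Theorem \ref{thm:A} gives no rate.

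\end{document}
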